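# APPROXIMATE INCLUSION–EXCLUSION FOR CONVEX POLYTOPES: FULL DEPTH IS NECESSARY IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

The abstract tube identity of Naiman and Wynn gives the probability content of a simple polytope in $R^d$, under any distribution, in terms of intersections of at most $d$ half-spaces. For $n$ arbitrary events, Linial and Nisan showed that depth of order $\sqrt n$ suffices if an approximation is acceptable. We ask whether approximation allows a similar saving for polytopes, and show that it allows none when the number of facets is unrestricted. For every $d\ge2$ and $\varepsilon>0$ there are a simple polytope in $R^d$ and two distributions that agree on every intersection of at most $d-1$ facet half-spaces, although the polytope has content at least $1-\varepsilon$ under one and content $0$ under the other. A version holds for finite normal mixtures.

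The proof is an induction on the dimension. Many copies of a lower-dimensional example are combined, and their highest-depth terms are cancelled by oscillating functions placed along a Besicovitch configuration.

*Key words and phrases.* Abstract tubes, approximate inclusion–exclusion, Bonferroni-type inequalities, Besicovitch sets.

## 1. Background.

Let $\mathscr P$ be a $d$-dimensional convex polytope in $R^d$, and let $A_1,\dots,A_n$ be the open half-spaces lying beyond its facets. Write $A_J=\bigcap_{i\in J}A_i$. Naiman and Wynn (1997), developing their earlier work (1992) and an observation of Edelsbrunner (1995), obtained the identity

$$I_{\mathscr P}=1+\sum_{J\in\mathscr F}(-1)^{\#(J)}I_{A_J},\tag{1}$$

where $\mathscr F$ consists of the nonempty sets of facets having a common point. If $\mathscr P$ is *simple*, meaning that no $d+1$ facets meet, no term involves more than $d$ half-spaces. Since deep terms are expensive to integrate, they also studied truncations of (1), which are alternately upper and lower bounds. Exact formulas of this kind have been developed further by Dohmen (2003), Attali and Edelsbrunner (2007) and Goaoc et al. (2015).

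Depth can also be reduced by giving up exactness. Linial and Nisan (1990) showed that intersections of $O(\sqrt n)$ events determine the probability of a union of $n$ events to any fixed accuracy, and that this order is best possible. See also Kahn, Linial and Samorodnitsky (1996).

It is natural to ask whether the two savings can be combined. *Can the content of every simple polytope in $R^d$ be approximated at depth $O(\sqrt d)$, or at any depth less than $d$?* Near a vertex only $d$ half-spaces matter, so locally the Linial–Nisan saving is available. We have not found the question in the literature.

The closest earlier result appears to be that of Sherstov (2022). For each $\delta>0$ he constructs a disjunction of constant-width conjunctions in $d$ Boolean variables whose uniform approximation within $1/3$ requires polynomial degree $\Omega(d^{1-\delta})$. Each conjunction is the trace of a half-space on $\{0,1\}^d$, so some polyhedra with polynomially many facets require depth $\Omega(d^{1-\delta})$. This leaves open whether depth $o(d)$ suffices. It also does not decide, for instance, whether pairwise intersections give a useful approximation in $R^3$.

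In Section 2 we state our answer: with no restriction on the number of facets or on the distribution, the required depth is exactly $d$, for every fixed error below $1/2$. Section 3 contains the construction. Its combination of orthogonality with heavily overlapping parallelograms is borrowed from Fefferman's (1971) counterexample for the ball multiplier. Section 4 gives consequences for Bonferroni-type bounds and for normal distributions. One linear-algebraic lemma is proved in the Appendix.

## 2. Approximate inclusion–exclusion for polytopes.

### 2.1. *The main result.*

Let $V(x)=\#\{i:x\in A_i\}$ be the number of constraints violated by $x$, so that $\mathscr P=\{V=0\}$.

**THEOREM 1.** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there exist a simple polytope $\mathscr P\subseteq R^d$ and random vectors $X$ and $Y$, each taking finitely many values, none on a facet hyperplane, such that*

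(i) *$P[X\in A_J]=P[Y\in A_J]$ whenever $\#(J)\le d-1$;*

(ii) *$P[X\in\mathscr P]\ge1-\varepsilon$;*

(iii) *$P[Y\in\mathscr P]=0$ and $P[V(Y)=1]\ge1-\varepsilon$.*

Part (i) covers all index sets, whether or not they belong to $\mathscr F$. Thus no rule based on these probabilities, linear or otherwise, can distinguish $X$ from $Y$. By (1), the theorem is false with $d$ in place of $d-1$.

### 2.2. *Terminology.*

An *arrangement* in $R^d$ is a finite family of affine functions $\ell_i$, $i\in E$, whose gradients $w_i$ are nonzero. We call the $w_i$ *normals* and put $A_i=\{\ell_i>0\}$ and $A_\varnothing=R^d$. The *cells* are the components of the complement of the hyperplanes $\{\ell_i=0\}$.

The arrangement is *upright* if every normal has positive first coordinate. It is *generic* if any $d$ or fewer normals are linearly independent and no $d+1$ hyperplanes meet.

A *discrete measure* is a signed measure with finitely many atoms, none on a hyperplane. Its total variation norm is written $\|\cdot\|$. Small perturbations of the $\ell_i$ preserve their signs at any finite set of points off the hyperplanes. We can therefore make an upright arrangement generic, keeping it upright, without changing the masses that given discrete measures assign to the sets $A_J$.

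**DEFINITION 1.** An *$\varepsilon$-witness* for an arrangement in $R^d$ is a measure $\sigma=\alpha-\beta+\rho$, with $\alpha,\beta,\rho$ discrete, such that

- $\alpha$ is a probability measure on $\{V=0\}$;
- $\beta$ is a probability measure on $\{V=1\}$ with $\beta(A_i)>0$ for every $i$;
- $\|\rho\|\le\varepsilon$;

and

$$\sigma(A_J)=0\qquad\text{for }0\le\#(J)\le d-1.\tag{2}$$

Signed measures with vanishing low-order terms are the usual dual certificates in polynomial approximation; see Bogdanov et al. (2016).

**EXAMPLE 1.** In $R^2$ take $\ell_i(a,s)=a+2is-i^2$, $i=1,\dots,n$. This arrangement is upright and generic. Let $\alpha$ be the unit mass at $(-1,0)$. Let $\beta$ be uniform on the points $(\frac12-j^2,j)$, $j=1,\dots,n$, where $\ell_i=\frac12-(i-j)^2$. Let $\rho$ have mass $-1/n$ at $(-1,0)$ and mass $1/n$ at $(n^2+1,0)$, which lies in every $A_i$. Then $\alpha-\beta+\rho$ is a $(2/n)$-witness.

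**THEOREM 2.** *Let $k\ge2$ and $\delta>0$. If an upright generic arrangement in $R^k$ has an $\varepsilon$-witness, then some upright generic arrangement in $R^{k+1}$ has an $(\varepsilon+2\delta)$-witness.*

We prove Theorem 2 in Section 3.

**PROOF OF THEOREM 1.** Example 1 and Theorem 2 give an arrangement in $R^d$ with an $(\varepsilon/2)$-witness $\sigma$. Add $d+1$ constraints defining a simplex with all the atoms in its interior, and perturb to a generic arrangement. Then $\mathscr P=\{V=0\}$ is a simple polytope with the atoms of $\alpha$ in its interior.

Each original constraint defines a facet, because some atom of $\beta$ violates it alone. Discard any added constraint that does not define a facet. The added half-spaces contain no atoms, so (2) still holds.

Merge the atoms of $\sigma$ lying in $\mathscr P$ into one, whose mass is at least $1-\varepsilon/2$. The positive and negative parts $\sigma^+$ and $\sigma^-$ have a common total mass $Z\le1+\varepsilon/4$, and

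$$\sigma^+(\mathscr P)\ge1-\varepsilon/2,\qquad \sigma^-(\mathscr P)=0,\qquad \sigma^-(V=1)\ge1-\varepsilon/2.$$

Take $X\sim\sigma^+/Z$ and $Y\sim\sigma^-/Z$. $\square$

## 3. Raising the dimension.

### 3.1. *Outline and notation.*

Fix an arrangement in $R^k$ and a witness $\sigma=\alpha-\beta+\rho$ as in Theorem 2. After rescaling the $\ell_i$, we may assume $w_i=(1,\xi_i)$ with $\xi_i\in R^{k-1}$.

We will place many copies of this arrangement in $R^{k+1}$, grouped in $N$ stacks, so that each copy can be violated while all the others are satisfied. The average of the corresponding copies of $\sigma$ vanishes on intersections of depth less than $k$. The task is to cancel its depth $k$ terms with a measure of small norm.

For one copy, an oscillating function does the cancelling, although its norm may be large. The functions used for different stacks will be orthogonal and will be concentrated on heavily overlapping sets. This makes their average small.

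Write points of $R^{k+1}$ as $z=(a,s,v,c)$, where $a,s,c\in R$ and $v\in R^{k-2}$. For an integer $r$ and $\xi=(\xi^{(1)},\xi')\in R\times R^{k-2}$, define

$$\gamma_r=(1,r,0,r^2/2),\qquad T_r\xi=(0,\xi^{(1)},\xi',r\xi^{(1)}),\qquad e=(0,0,0,1).$$

The normals in stack $r\ge1$ will be

$$w_{r,i}=\Lambda_r\gamma_r+T_r\xi_i,\qquad \Lambda_r=t^{2^r},$$

where $t$ is large.

The *spectrum* of a Schwartz function $\Phi$ is the support of its Fourier transform $\hat\Phi$. Suppose the spectrum misses a linear subspace $L$. The marginal of $\Phi$ on $L$ has Fourier transform $\hat\Phi|_L=0$, so

$$\int h\,\Phi=0\tag{3}$$

for every bounded measurable $h$ that depends only on the orthogonal projection onto $L$.

### 3.2. *Four lemmas.*

The first lemma allows small errors to be corrected one term at a time.

**LEMMA 1.** *For a generic arrangement in $R^{k+1}$ and a set $S$ of $k$ indices, there is a discrete measure $\chi_S$ of norm $2^k$ with $\chi_S(A_S)=1$ and $\chi_S(A_{S'})=0$ for every other $S'$ of size at most $k$.*

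**PROOF.** The hyperplanes indexed by $S$ meet in a line, and some point of this line lies on no other hyperplane. Near that point choose, for each $S_0\subseteq S$, a point off the hyperplanes that violates exactly $S_0$ among the constraints in $S$. Give it mass $(-1)^{k-\#(S_0)}$. The other constraints have constant signs on these points, so the alternating sum over $A_{S'}$ vanishes unless $S'\supseteq S$. For $S'=S$ it equals $1$. $\square$

The next lemma prevents interference between stacks. It is essential that $B$ and $\omega$ do not depend on $N$. The proof is in the Appendix.

**LEMMA 2.** *There exist a closed ball $B\subseteq R^{k-1}$ of positive radius and a number $\omega>0$ with the following properties.*

(a) *For $\xi\in B$, the vector $(1,\xi)$ is not in the span of fewer than $k$ of the $w_i$.*

(b) *For every $N$, the following holds for all sufficiently large $t$. If $1\le r\le N$, $\xi\in B$ and $|\tau|\le\omega$, then*

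$$\Lambda_r\gamma_r+T_r\xi+\tau e\tag{4}$$

*is not in the span of any collection of at most $k$ vectors $w_{q,i}$, $1\le q\le N$, that includes one with $q\ne r$.*

Put $U=\{\zeta_0(1,\xi):1\le\zeta_0\le2,\ \xi\in B\}$.

**LEMMA 3.** *There is a real Schwartz function $\phi$ on $R^k$, with spectrum in $U\cup(-U)$, such that for each $J\subseteq E$ of size $k$ the function*

$$F_J(h)=\int\phi(u)\prod_{i\in J}I_{\{\ell_i(u)>h_i\}}\,du,\qquad h\in R^J,$$

*is a Schwartz function and $F_J(0)=\sigma(A_J)$.*

**PROOF.** Write $\iota=\sqrt{-1}$ and consider $\phi(u)=\int f(\zeta)\exp(\iota\langle\zeta,u\rangle)\,d\zeta$, where $f$ is smooth, complex valued and supported in the interior of $U$.

Let $u_J$ be the common point of the hyperplanes indexed by $J$, and expand $\zeta=\sum_{i\in J}\mu_{J,i}(\zeta)w_i$. By Lemma 2(a), none of the linear forms $\mu_{J,i}$ vanishes on $U$. We claim that

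$$F_J(h)=\frac1{|\det(w_i)_{i\in J}|}\int f(\zeta)\exp(\iota\langle\zeta,u_J\rangle)\prod_{i\in J}\frac{\exp(\iota\mu_{J,i}(\zeta)h_i)}{-\iota\mu_{J,i}(\zeta)}\,d\zeta.\tag{5}$$

The right-hand side is a Schwartz function of $h$. Applying $\prod_{i\in J}(-\partial/\partial h_i)$ to it gives the density of $\phi(u)\,du$ in the coordinates $h_i=\ell_i(u)$. Integration over an orthant proves (5).

The points $u_J$ are distinct because the arrangement is generic. Exponentials with distinct frequencies are linearly independent over the polynomials on any nonempty open set. Clearing denominators shows that the functions

$$\exp(\iota\langle\zeta,u_J\rangle)\Big/\prod_{i\in J}\mu_{J,i}(\zeta)$$

are linearly independent on the interior of $U$. Hence the linear map $f\mapsto(F_J(0))_J$ is onto. Choose $f$ giving the real values $\sigma(A_J)$, and replace $\phi$ by its real part. $\square$

The last lemma is a form of the construction of Besicovitch (1928). The digit argument follows Sawyer (1987) and Wolff (1999).

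**LEMMA 4.** *Let $G(s,v,c)\ge0$ be bounded and integrable on $R^k$, and let $\eta>0$. There exist $N$ and real numbers $b_1,\dots,b_N$ such that*

$$\int\Big(\sum_{r=1}^N G(s+rc-b_r,v,c)^2\Big)^{1/2}ds\,dv\,dc\le\eta N.$$

**PROOF.** Choose $C$ so that the integral of $G$ outside $[-C,C]^k$ is at most $\eta/2$, and split $G$ into its parts inside and outside this cube. By the triangle inequality, the outer part contributes at most $\eta N/2$.

For the inner part, consider the parallelograms

$$\Delta_r=\{(s,c):|s+rc-b_r|\le C,\ |c|\le C\},$$

each of area $4C^2$. By the Cauchy–Schwarz inequality, this part contributes at most

$$(\sup G)\,(2C)^{k-2}\,(4C^2N)^{1/2}\,\operatorname{area}\Big(\bigcup_r\Delta_r\Big)^{1/2}.$$

It suffices to make the area of the union an arbitrarily small multiple of $N$.

Take $N=p^p$ and write $(r-1)/N=\sum_{j=1}^p n_jp^{-j}$, with digits $n_j\in\{0,\dots,p-1\}$. Let $c_1,\dots,c_p$ be the midpoints of $p$ equal subintervals of $[-C,C]$, and put $b_r=N\sum_j n_jp^{-j}c_j$. A point of $\Delta_r$ satisfies

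$$\Big|\frac{s+c}N+\sum_{j=1}^p n_jp^{-j}(c-c_j)\Big|\le Cp^{-p}.$$

Fix $c$ and choose $l$ with $|c-c_l|\le C/p$. As $r$ varies, the sum over $j<l$ takes at most $p^{l-1}$ values. The term $j=l$ has absolute value at most $Cp^{-l}$, and the later terms contribute at most $2Cp^{-l}$. So $s$ lies within $4CNp^{-l}$ of one of $p^{l-1}$ points.

Each section of the union therefore has length at most $8CN/p$, and its area is at most $16C^2N/p$. Take $p$ large. $\square$

### 3.3. *Proof of Theorem 2.*

*Step 1. The parameters.* Take $B,\omega$ from Lemma 2 and $\phi$ from Lemma 3. Let $g$ be a real Schwartz function on $R$ with spectrum in $[-\omega,\omega]$ and $\int g=1$.

Choose $K$ so large that $K>3|\ell_i(u)|$ for every $i$ and every atom $u$ of $\alpha$, $\beta$ or $\rho$, and so that

$$\sum_{\#(J)=k}\ \sum_{h\in\mathbb Z^J\setminus\{0\}}|F_J(Kh)|\le2^{-k}\delta.\tag{6}$$

This is possible because the $F_J$ decay rapidly. The function

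$$H(s,v)=\sup_{a\in R}\ \sum_{y\in\mathbb Z}|\phi(a-Ky,s,v)|$$

is bounded and integrable. Apply Lemma 4 with $G(s,v,c)=H(s,v)|g(c)|$ and $\eta=\delta/(2K)$ to obtain $N$ and $b_1,\dots,b_N$.

Next fix an integer $t\ge2$ for which Lemma 2(b) holds and $t>2\max_i|\xi_i^{(1)}|$. A further integer $M$ will be chosen in Step 4.

*Step 2. The stacks.* Define affine maps $\pi_r:R^{k+1}\to R^k$ by

$$\pi_r(z)=\big(\Lambda_r\langle\gamma_r,z\rangle,\ s+rc-b_r,\ v\big).$$

The new arrangement consists of the functions

$$\ell_{r,y,i}(z)=\ell_i(\pi_r(z))-Ky,\qquad 1\le r\le N,\quad1\le y\le M\Lambda_r,\quad i\in E.$$

The normal of $\ell_{r,y,i}$ is $w_{r,i}$, so the arrangement is upright. The indices with given $(r,y)$ form a *copy*, and those with given $r$ form a *stack*. Give each copy in stack $r$ the weight $\lambda_r=1/(NM\Lambda_r)$. These weights sum to $1$ over all copies.

With $e_1=(1,0,\dots,0)\in R^k$, put

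$$\Phi_{r,y}(z)=\Lambda_r\,\phi(\pi_r(z)-Kye_1)\,g(c),\qquad \Psi=\sum_{r,y}\lambda_r\Phi_{r,y}.$$

*Step 3. The integrals of $\Psi$.* For a set $S$ of at most $k$ new indices, define

$$m(S)=\begin{cases}\lambda_r\,\sigma(A_J),&\text{if }S=\{(r,y,i):i\in J\}\text{ for some }r,y,J\text{ with }\#(J)=k,\\0,&\text{otherwise.}\end{cases}$$

We claim that

$$\int_{A_S}\Psi=0\quad\text{for }\#(S)<k,\qquad\qquad\sum_{\#(S)=k}\Big|\int_{A_S}\Psi-m(S)\Big|\le2^{-k}\delta.\tag{7}$$

Fix $(r,y)$. Every point in the spectrum of the Schwartz function $\Phi_{r,y}$ has the form $\zeta_0(\Lambda_r\gamma_r+T_r\xi)+\tau'e$, where $1\le|\zeta_0|\le2$, $\xi\in B$ and $|\tau'|\le\omega$. It is thus a nonzero multiple of a vector (4). If $S$ contains an index outside stack $r$, then Lemma 2(b) and (3) give $\int_{A_S}\Phi_{r,y}=0$.

Now suppose $S$ lies in stack $r$, allowing $S=\varnothing$. The change of variables $z\mapsto(\pi_r(z)-Kye_1,c)$ has Jacobian $\Lambda_r$, so

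$$\int_{A_S}\Phi_{r,y}=\int\phi(u)\prod_{(r,y',i)\in S}I_{\{\ell_i(u)>K(y'-y)\}}\,du.$$

By Lemma 2(a) and (3), this vanishes unless $k$ distinct values of $i$ occur. In the remaining case $S=\{(r,y_i,i):i\in J\}$ with $\#(J)=k$, and the integral is $F_J\big((K(y_i-y))_{i\in J}\big)$.

After weighting, the terms with every $y_i=y$ give exactly $m$. For each $(r,y)$, the other terms have absolute sum at most $2^{-k}\delta$ by (6). Averaging over the copies proves (7).

*Step 4. The norm of $\Psi$.* Write

$$\Psi=\frac{g(c)}{NM}\sum_{r=1}^N\Psi_r,\qquad\Psi_r(z)=\sum_{y=1}^{M\Lambda_r}\phi(\pi_r(z)-Kye_1).$$

Fix $(s,v,c)$, regard $\Psi_r$ as a function of $a$, and set $H_r=H(s+rc-b_r,v)$. Then $|\Psi_r|\le H_r$. Each of the $M\Lambda_r$ summands has $L^1$ norm at most $KH_r/\Lambda_r$, and consequently

$$\int\Psi_r^2\,da\le KMH_r^2.$$

The spectrum of $\Psi_r$ lies in $\{\zeta\in R:\Lambda_r\le|\zeta|\le2\Lambda_r\}$. These sets are disjoint, since $\Lambda_{r+1}\ge4\Lambda_r$. The $\Psi_r$ are therefore orthogonal in $L^2(R)$, and the Cauchy–Schwarz inequality gives

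$$\int_0^{KM}\Big|\sum_r\Psi_r\Big|\,da\le KM\Big(\sum_rH_r^2\Big)^{1/2}.$$

By the choice of the $b_r$, the integral of $|\Psi|$ over the slab $\{0\le a\le KM\}$ is at most $K\eta=\delta/2$.

It remains to treat the complement of the slab. The function $\Phi_{r,y}$ is the translate, by $Ky/\Lambda_r$ in the coordinate $a$, of an integrable function $\Phi_{r,0}$ that does not depend on $M$. These shifts are equally spaced in $(0,KM]$. As $M\to\infty$, the proportion of them within $\sqrt M$ of an endpoint tends to $0$, and for the others the mass outside the slab tends to $0$ uniformly. Hence we can fix $M$ with $\int|\Psi|\le\delta$.

Move the mass that $\Psi\,dz$ gives each cell to one point of that cell. This yields a discrete measure $\psi$ with

$$\|\psi\|\le\delta,\qquad\psi(A_S)=\int_{A_S}\Psi\quad\text{for all }S.\tag{8}$$

*Step 5. Separating the copies.* The copies in a stack are parallel, so we tilt them slightly. For $\kappa>0$ let

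$$\tilde\ell_{r,y,i}(z)=\ell_{r,y,i}(z)+\kappa2^{-y}c.$$

Fix a copy $(r,y)$ and an atom $u$ of $\alpha$, $\beta$ or $\rho$. We claim that, for all sufficiently small $\kappa$, there is a point $z=z_{r,y}(u)$ such that

$$\tilde\ell_{r,y,i}(z)=\ell_i(u),\qquad\tilde\ell_{q,y',i}(z)<0\quad\text{for }(q,y')\ne(r,y),\tag{9}$$

for every $i\in E$.

Put $C=\frac43K2^y$ and $\theta(y')=Ky'+C2^{-y'}$. The function $\theta$ is convex, and $\theta(y\pm1)=\theta(y)+K/3$. Thus $\theta(y')\ge\theta(y)+K/3$ for all integers $y'\ne y$.

Let $z^0$ be the point with last coordinate $0$ and $\pi_r(z^0)=u+\theta(y)e_1$. The map $\pi_r$ is constant in the direction $\nu_r=(r^2/2,-r,0,1)$. Taking $z=z^0-(C/\kappa)\nu_r$, we obtain

$$\tilde\ell_{r,y',i}(z)=\ell_i(u)+\theta(y)-\theta(y').$$

Since $|\ell_i(u)|<K/3$, this proves (9) within stack $r$. For $q\ne r$, the choice of $t$ gives

$$\langle w_{q,i},\nu_r\rangle=\Lambda_q(q-r)^2/2+(q-r)\xi_i^{(1)}>0.$$

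Therefore

$$\tilde\ell_{q,y',i}(z)=\ell_{q,y',i}(z^0)-C2^{-y'}-(C/\kappa)\langle w_{q,i},\nu_r\rangle\longrightarrow-\infty$$

as $\kappa\to0$, and the claim follows.

Choose $\kappa$ small enough to work for all copies and all atoms, and to preserve all signs at the atoms of $\psi$. Then perturb to an upright generic arrangement, preserving the signs at the atoms of $\psi$ and at all the points $z_{r,y}(u)$. From now on $A_S$ refers to this final arrangement. The numbers $\psi(A_S)$ have not changed.

*Step 6. The new witness.* Transport $\alpha$, $\beta$ and $\rho$ by each map $u\mapsto z_{r,y}(u)$, and average over the copies with weights $\lambda_r$. Call the results $\bar\alpha$, $\bar\beta$ and $\bar\rho$.

By (9), $\bar\alpha$ and $\bar\beta$ satisfy the requirements of Definition 1. Also $\|\bar\rho\|\le\varepsilon$. By (9) and (2),

$$(\bar\alpha-\bar\beta+\bar\rho)(A_S)=m(S)\qquad\text{for }\#(S)\le k.$$

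Using Lemma 1, put

$$\rho'=\bar\rho-\psi+\sum_{\#(S)=k}\big(\psi(A_S)-m(S)\big)\chi_S.$$

By (7) and (8), $\|\rho'\|\le\varepsilon+2\delta$, and $\bar\alpha-\bar\beta+\rho'$ vanishes on every $A_S$ with $\#(S)\le k$. This is the required witness. $\square$

## 4. Consequences for probability bounds.

### 4.1. *Bonferroni-type inequalities.*

A *formula of depth $m$* is a function $Q=\sum_{\#(J)\le m}c_JI_{A_J}$, with arbitrary real coefficients that may depend on the polytope. Truncations of abstract tube identities are special cases.

**COROLLARY 1.** *Let $\mathscr P$, $X$ and $Y$ be as in Theorem 1, and let $Q$ be a formula of depth $d-1$.*

(a) *On some cell, $|Q-I_{\mathscr P}|\ge(1-\varepsilon)/2$.*

(b) *If $Q\ge I_{\mathscr P^c}$ almost everywhere, then $EQ(X)\ge1$, although $P[X\notin\mathscr P]\le\varepsilon$.*

(c) *If $Q\le I_{\mathscr P^c}$ almost everywhere, then $EQ(Y)\le\varepsilon$, although $P[Y\notin\mathscr P]=1$.*

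**PROOF.** Both $Q$ and $I_{\mathscr P}$ are constant on cells, and $X$ and $Y$ take their values in cells. All three statements now follow from $EQ(X)=EQ(Y)$. $\square$

The constant $1/2$ approximates $I_{\mathscr P}$ within $1/2$. By (1) and part (a), for any smaller prescribed error, the least depth that works for all simple polytopes in $R^d$ is exactly $d$.

### 4.2. *Normal distributions.*

Let $N_\theta$ denote the normal distribution on $R^d$ with mean $\theta$ and identity covariance matrix.

**COROLLARY 2.** *For every $d\ge2$ and $\varepsilon\in(0,1/2)$ there exist a simple polytope in $R^d$ and two finite mixtures of the $N_\theta$ that agree on all $A_J$ with $\#(J)\le d-1$, and give the polytope content at least $1-\varepsilon$ and at most $\varepsilon$, respectively. For this polytope, every formula of depth $d-1$ misses the $N_\theta$-content by at least $1/2-\varepsilon$ for some $\theta$.*

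**PROOF.** Apply Theorem 1 with $\varepsilon/2$, and choose a point $x_j$ in each cell $C_j$. Mix each of the two distributions with the uniform distribution on the $x_j$, giving the latter weight $\varepsilon/2$. Let $p$ and $p'$ be the resulting row vectors of cell probabilities. All their entries are positive.

The stochastic matrix $W_\lambda$ with entries $N_{\lambda x_j}(\lambda C_l)$ tends to the identity as $\lambda\to\infty$. For large $\lambda$, the vectors $pW_\lambda^{-1}$ and $p'W_\lambda^{-1}$ are therefore probability vectors. Used as mixing weights for the $N_{\lambda x_j}$, they give the cells of $\lambda\mathscr P$ exactly the probabilities $p$ and $p'$. This proves the first assertion.

The errors of a formula of depth $d-1$ under the two mixtures differ by at least $1-2\varepsilon$. Each is an average of errors under normal distributions, which proves the second assertion. $\square$

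### 4.3. *Discussion.*

**REMARK 1.** For $d\ge3$, mixtures cannot be replaced by single normal distributions in the first assertion of Corollary 2. If the distribution is known to be nonsingular normal, the depth 1 and depth 2 probabilities determine the standardized thresholds and the correlations, and hence the content. The second assertion shows that a linear formula of depth $d-1$ cannot in general exploit this uniformly in the mean.

**REMARK 2.** The depth $m$ importance sampling procedure of Naiman and Wynn (1997) first evaluates intersections of at most $m+1$ half-spaces and then samples a correction. When $m\le d-2$, all the evaluated probabilities coincide for $X$ and $Y$ in Theorem 1. The whole difference between the two contents must be recovered by the sampling step.

**REMARK 3.** The polytopes constructed here have an enormous number of facets, and we have not tried to control it. Theorem 1 rules out guarantees that are uniform in the number of facets. It does not determine the best accuracy for a given number of them.

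**REMARK 4.** Each $A_i$ in Theorem 1 can be replaced by a ball of one common large radius containing the same atoms. So depth $d-1$ also fails for unions of congruent balls in $R^d$. The exact identity for balls has depth $d+1$, and our argument does not decide what can be achieved for them at depth $d$.

## APPENDIX

**Proof of Lemma 2.** We show that the limits, as $t\to\infty$, of the spans in part (b) reduce to a finite list that does not depend on $N$. The use of exponents with distinct subset sums is familiar from symbolic perturbation [Edelsbrunner and Mücke (1990)].

Let $D\subseteq R^{k-1}$ consist of $0$, the $\xi_i$ and the differences $\xi_i-\xi_j$. Let $\Pi=\{v=0\}\subseteq R^{k+1}$. Any three distinct $\gamma_q$ span $\Pi$.

Let $\mathscr L$ be the finite family of subspaces of dimension at most $k$ having one of the forms

$$\Pi+\operatorname{span}(T_0D_1),\qquad\operatorname{span}(\gamma_0,\gamma_1,T_0D_1,T_1D_2),\qquad D_1,D_2\subseteq D.$$

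Each $L\in\mathscr L$ contains $\gamma_0$ and $\gamma_1$. These two vectors and $T_0R^{k-1}$ together span $R^{k+1}$, so $\{\xi:T_0\xi\in L\}$ is a proper subspace of $R^{k-1}$. The points violating part (a) also lie in finitely many proper affine subspaces. We can therefore choose a small ball $B$ satisfying (a), and $\omega>0$, such that

$$T_0(\xi-x)+\tau e\notin L\qquad\text{for }\xi\in B,\ |\tau|\le\omega,\ x\in D,\ L\in\mathscr L.\tag{10}$$

**LEMMA A.1.** *Let $\mathscr Y$ be a finite set of at least two integers, and let $r\in\mathscr Y$. Suppose $L$ has dimension at most $k$ and is spanned by all the $\gamma_q$, $q\in\mathscr Y$, together with some vectors from $\bigcup_{q\in\mathscr Y}T_qD$. Then $T_r(\xi-x)+\tau e\notin L$ for $\xi\in B$, $|\tau|\le\omega$ and $x\in D$.*

**PROOF.** If $\#(\mathscr Y)\ge3$, then $L\supseteq\Pi$. Every $T_q$ agrees with $T_0$ modulo $\Pi$, so $L\in\mathscr L$ and (10) applies.

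Otherwise $\mathscr Y=\{r,r+j\}$ for an integer $j\ne0$. The invertible linear map

$$(a,s,v,c)\mapsto\Big(ja,\ s-ra,\ v,\ \frac{c-rs+r^2a/2}{j}\Big)$$

sends $\gamma_r$ to $j\gamma_0$, $\gamma_{r+j}$ to $j\gamma_1$ and $e$ to $e/j$. For every $x'\in R^{k-1}$ it sends $T_rx'$ to $T_0x'$ and $T_{r+j}x'$ to $T_1x'$. So it sends $L$ to a member of $\mathscr L$, and the vector in question to $T_0(\xi-x)+(\tau/j)e$. Again (10) applies. $\square$

**PROOF OF LEMMA 2(b).** For given $N$ there are finitely many choices of $r$ and of the collection of vectors, so it suffices to treat one. Let $\mathscr Y$ be the set of values of $q$ occurring in the collection, and let $L(t)$ be its span. For each $q\in\mathscr Y$ select one member $w_{q,i_q}$. Then $L(t)$ is spanned by the vectors

$$w_{q,i_q}=t^{2^q}\gamma_q+T_q\xi_{i_q},\qquad q\in\mathscr Y,$$

together with some constant vectors $T_q(\xi_i-\xi_{i_q})$.

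From this list choose a maximal sublist that is linearly independent over the field of rational functions of $t$, and let $\Omega(t)$ be its exterior product. For large $t$,

$$L(t)=\{w:w\wedge\Omega(t)=0\}.$$

Expand $\Omega(t)$ by multilinearity. The exponents of $t$ are sums $\sum_{q\in\mathscr Z}2^q$ over subsets $\mathscr Z\subseteq\mathscr Y$, and different subsets give different exponents. Each nonzero coefficient is therefore a single exterior product of vectors $\gamma_q$ and vectors from $T_qD$, with $q\in\mathscr Y$.

Let $t^{n_*}\Omega_*$ be the leading term, and let $L_*$ be the span of the factors of $\Omega_*$. Then $\dim L_*\le k$. Taking leading coefficients in $w_{q,i_q}\wedge\Omega(t)=0$ shows that $\gamma_q\in L_*$ for every $q\in\mathscr Y$.

Put $p=T_r\xi+\tau e$. We must show that, for large $t$,

$$W(t)=(t^{2^r}\gamma_r+p)\wedge\Omega(t)$$

is nonzero for all $(\xi,\tau)\in B\times[-\omega,\omega]$. Its coefficients are continuous on this compact set. It therefore suffices to show that $W$ is a nonzero polynomial whose degree does not depend on $(\xi,\tau)$. There are three cases.

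*Case 1: $r\in\mathscr Y$.* By hypothesis, $\#(\mathscr Y)\ge2$. Subtracting $w_{r,i_r}$ from the first factor gives

$$W(t)=\big(T_r(\xi-\xi_{i_r})+\tau e\big)\wedge\Omega(t).$$

By Lemma A.1 applied to $L_*$, this has degree exactly $n_*$.

*Case 2: $r\notin\mathscr Y$ and $\gamma_r\notin L_*$.* The leading term of $W$ is $t^{2^r+n_*}\gamma_r\wedge\Omega_*$.

*Case 3: $r\notin\mathscr Y$ and $\gamma_r\in L_*$.* Apply Lemma A.1 to $L_*$, with the set $\mathscr Y\cup\{r\}$ and with $x=0$. It shows that $p\wedge\Omega(t)$ has degree exactly $n_*$. The other summand, $t^{2^r}\gamma_r\wedge\Omega(t)$, does not depend on $(\xi,\tau)$. Each of its exponents contains $2^r$ in its binary expansion, whereas $n_*$ does not. The leading terms cannot cancel, so $W$ is nonzero and its degree does not depend on $(\xi,\tau)$. $\square$

## REFERENCES

ATTALI, D. and EDELSBRUNNER, H. (2007). Inclusion-exclusion formulas from independent complexes. *Discrete Comput. Geom.* **37** 59–77.

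BESICOVITCH, A. S. (1928). On Kakeya's problem and a similar one. *Math. Z.* **27** 312–320.

BOGDANOV, A., ISHAI, Y., VIOLA, E. and WILLIAMSON, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology, CRYPTO 2016*. Springer, Berlin.

DOHMEN, K. (2003). *Improved Bonferroni Inequalities via Abstract Tubes. Lecture Notes in Math.* **1826**. Springer, Berlin.

EDELSBRUNNER, H. (1995). The union of balls and its dual shape. *Discrete Comput. Geom.* **13** 415–440.

EDELSBRUNNER, H. and MÜCKE, E. P. (1990). Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Trans. Graphics* **9** 66–104.

FEFFERMAN, C. (1971). The multiplier problem for the ball. *Ann. of Math.* **94** 330–336.

GOAOC, X., MATOUŠEK, J., PATÁK, P., SAFERNOVÁ, Z. and TANCER, M. (2015). Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.* **24** 438–456.

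KAHN, J., LINIAL, N. and SAMORODNITSKY, A. (1996). Inclusion-exclusion: exact and approximate. *Combinatorica* **16** 465–477.

LINIAL, N. and NISAN, N. (1990). Approximate inclusion-exclusion. *Combinatorica* **10** 349–365.

NAIMAN, D. Q. and WYNN, H. P. (1992). Inclusion–exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Ann. Statist.* **20** 43–76.

NAIMAN, D. Q. and WYNN, H. P. (1997). Abstract tubes, improved inclusion–exclusion identities and inequalities and importance sampling. *Ann. Statist.* **25** 1954–1983.

SAWYER, E. (1987). Families of plane curves having translates in a set of measure zero. *Mathematika* **34** 69–76.

SHERSTOV, A. A. (2022). The approximate degree of DNF and CNF formulas. arXiv:2209.01584.

WOLFF, T. (1999). Recent work connected with the Kakeya problem. In *Prospects in Mathematics* 129–162. Amer. Math. Soc., Providence, RI.
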